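# The Random k-sum Assignment Problem: Optimal Lorenz Components and a Uniqueness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ objects are assigned to $n$ agents, one each, so as to maximize the total utility $L_k$ of the $k$ least satisfied agents. These Lorenz components are the building blocks of fair ordered weighted averages. Since $L_k$ ignores the other $n-k$ agents, we ask how large $k$ must be for it to determine what they receive. We answer the question for independent utilities, uniform on $[0,1]$, when $k/n\to\alpha\in(0,1]$. We first compute the limit of $k-\max L_k$ explicitly, extending the $\pi^2/6$ law for $k=n$. We then establish a threshold at $\alpha_c=2-\frac83\ln2\approx0.1516$. With high probability, any two optimal assignments agree on all but $o(n)$ agents if $\alpha\ge\alpha_c$, whereas there are exponentially many optimal assignments if $\alpha<\alpha_c$.

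**Keywords** Assignment problem · Fairness · Lorenz vector · Random instances · Phase transition

## 1 Introduction

Many models of fair allocation judge a solution by the situation of its least satisfied agents. This principle underlies generalized Lorenz dominance [18] and generalized Gini welfare functions [19]. For one-to-one assignments, the resulting optimization problems have mainly been studied for their worst-case complexity [8, 9, 12]. Here we study what their optimal solutions look like on typical instances.

An instance is an $n\times n$ matrix $U$, where $U_{ij}$ is the utility of object $j$ for agent $i$. An assignment is a permutation $\pi$. Its $k$-th *Lorenz component* $L_k(\pi)$ is the sum of the $k$ smallest values $U_{i\pi(i)}$. A *fair OWA* is an ordered weighted average whose non-negative weights do not increase with the rank of satisfaction. Equivalently, it is a non-negative combination of $L_1,\dots,L_n$. Maximizing a single $L_k$ is called the *$k$-sum assignment problem*. It is the base case of the recursive algorithm of Lesca, Minoux and Perny [12] for fair OWAs.

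A small value of $k$ may leave most of the assignment undecided. Take, for example,

$$U=\frac1{100}\begin{pmatrix}50&10&20&30\\95&60&72&81\\40&77&64&70\\35&68&90&55\end{pmatrix}.$$

To maximize $L_1$ we must give object 1 to agent 1, and all six ways of serving the other agents are then optimal. This indifference is known as the *drowning effect* of the minimum (see, e.g., [15]). In the example it has already disappeared at $k=2$: only $\pi=(1,4,2,3)$ reaches $L_2=1.27$. Doing the best for two agents determines the objects of all four.

How many agents must the criterion take into account before this happens in a large population? We show that for independent uniform utilities the critical fraction is

$$\alpha_c=2-\tfrac83\ln 2=0.1516\ldots$$

Thus, with high probability, optimizing for the least satisfied 16% determines the objects of almost everyone. Optimizing for the least satisfied 15% leaves exponentially many exactly optimal assignments.

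We also find the optimal value whenever $k/n\to\alpha\in(0,1]$. For $\alpha\ge\alpha_c$ it has a particularly simple form. Writing $\mathrm{Li}_2(x)=-\int_0^x\ln(1-z)\,dz/z$, we have, in probability,

$$k-\max_\pi L_k(\pi)\to\frac{\pi^2}6-t-\mathrm{Li}_2(-t),\quad\text{where}\quad\alpha=2-\Big(1+\frac1t\Big)\ln(1+t),\quad 0\le t\le3. \tag{1}$$

Section 2 presents the model and earlier work. Section 3 computes the optimal value (Theorem 1). Section 4 establishes the threshold (Theorem 2). Section 5 lists some remaining questions.

## 2 The random k-sum assignment problem

Throughout, the $U_{ij}$ are independent and uniform on $[0,1]$, and $k=k(n)$ satisfies $k/n\to\alpha\in(0,1]$. "With high probability" (w.h.p.) means with probability tending to 1.

We view agents and objects as the vertices of a complete bipartite graph, and give edge $ij$ the *cost* $c_{ij}=n(1-U_{ij})$. The shortfall $D_k(\pi)=k-L_k(\pi)$ is then $1/n$ times the sum of the $k$ largest costs in $\pi$. Put

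$$C_g(\pi)=\frac1n\sum_i g(c_{i\pi(i)}),\qquad g_t(c)=(c-t)^+ .$$

We use the standard identity [8, 16]

$$D_k(\pi)=\min_{t\ge0}\Big\{\frac kn\,t+C_{g_t}(\pi)\Big\}, \tag{2}$$

whose minimum is attained at the $k$-th largest cost in $\pi$.

Gupta and Punnen [8] solve the $k$-sum problem by trying all $n^2$ costs as values of $t$. Lesca et al. [12] extend this to fair OWAs with boundedly many distinct weights, and prove NP-hardness for general weights. Hastings et al. [9] give a simpler proof of that polynomial case and treat other intervals of ranks.

For random instances, the two extreme cases are well understood. When $k=1$, the optimal shortfall has order $(\ln n)/n$ [17]. When $k=n$, Mézard and Parisi [14] predicted the limit $\pi^2/6$. Aldous [1, 2] proved it, and showed that all nearly optimal assignments nearly coincide. Linusson and Wästlund [13] give the exact expected minimum sum for matrices of exponential entries with prescribed zeros, in terms of covers of the zero pattern. We know of no earlier determination of the $k$-sum limit, or of the number of optima, for $0<\alpha<1$.

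We follow the infinite-tree method of [2]. The new difficulty is that $g_t$ vanishes on a random graph of average degree $t$, which creates ties. Maximum matchings of such graphs undergo the Karp–Sipser transition at degree $e$ [10]. Here the competition with edges of positive cost produces a transition at degree 3. The closest work on ties is that of Enriquez et al. They study maximum-weight matchings of sparse random graphs with atomless weights [4], and then use two-level messages to optimize weight among matchings of maximum size [5]. We also use two-level messages. As in [7], exponential weights make the resulting equation tractable.

## 3 Optimal value of the random k-sum problem

By (2), we need to minimize $C_{g_t}$ for each $t$. We transfer this problem to an infinite tree, where we construct primal and dual solutions.

### 3.1 Reduction to an infinite tree

In the *Poisson weighted infinite tree* $T$, the costs of the edges from each vertex to its children form an independent Poisson process of rate 1 on $[0,\infty)$. The root $\rho$ is an agent or an object with equal probability, and the two types alternate along edges.

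Weighted graphs, rooted at a uniform vertex, *converge locally* to $T$ if the following holds for every integer $R$. In the subgraph of edges of cost at most $R$, the ball of $R$ steps around the root converges in law to its counterpart in $T$.

**Definition 1** A deterministic sequence of cost matrices of increasing sizes $n$ is *typical* if:

- **(T1)** It converges locally to $T$.
- **(T2)** For each $m\le n$, any $m$ vertices on one side have at least $\min(2m,3n/4)$ neighbors through edges of cost at most $\ell_m=16\ln(en/m)$.
- **(T3)** For each integer $R\ge1$ and rational $\varepsilon>0$ there is $\eta>0$ such that, for large $n$, at most $2Rn$ edges have cost at most $R$, and each set $S$ of at most $\eta n$ vertices spans at most $(1+\varepsilon)|S|$ of them.
- **(T4)** Distinct sets of edges have distinct total costs.

**Lemma 1** *Let $B_{j,n}$ be events with $\limsup_n\mathbb P(B_{j,n})>0$ for each $j$. There is a typical sequence whose $j$-th matrix, of size $n_j$, belongs to $B_{j,n_j}$. In particular, convergence to a constant along all typical sequences implies convergence in probability.*

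*Proof* The random graph converges locally to $T$ [1, 2], and the neighborhoods of two independent roots are asymptotically independent. Hence the local law conditional on the matrix converges in probability to that of $T$. Property (T4) holds almost surely.

For (T2), there are at most $(en/m)^m$ sets of size $m$ on a given side, and at most $(en/m)^{2m}$ candidate neighborhoods that are too small. Each candidate requires at least $mn/4$ specified edges to cost more than $\ell_m$. The failure probability is therefore at most
$$2\sum_m(en/m)^{3m}e^{-m\ell_m/4}=2\sum_m(en/m)^{-m}=o(1).$$

In (T3), the edge count follows from the law of large numbers. The probability of a small set spanning too many edges is at most $\sum_{s\le\eta n}(2en/s)^s(Rs/n)^{(1+\varepsilon)s}$, which is $o(1)$ for small $\eta$.

We can thus choose $n_j>n_{j-1}$ and a matrix in $B_{j,n_j}$ that satisfies (T2), (T4) and the first $j$ conditions of (T3), with local law within $1/j$ of that of $T$. □

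Vertices and directed edges may carry *marks* in a compact metric space; real marks are taken in $[-\infty,\infty]$. A random marking of $T$ is *unimodular* if

$$\mathbb E\sum_{v\sim\rho}f(\rho,v)=\mathbb E\sum_{v\sim\rho}f(v,\rho) \tag{3}$$

for every non-negative measurable function $f$ of the marked tree and a directed edge. We use three standard facts [2, 3].

- **(F1)** However the graphs of a typical sequence are marked, a subsequence converges locally to a unimodular marking of $T$. Assignments of bounded average cost give a perfect matching in the limit.
- **(F2)** In a unimodular marking, a property holding almost surely at the root holds almost surely at every vertex.
- **(F3)** Two unimodular markings, drawn independently given $T$, are jointly unimodular.

For (F3), note that $T$ has no nontrivial automorphism. Unimodularity then means that the law of the marks given the weighted tree does not depend on the position of the root, and products preserve this property. We always couple markings in this way.

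Let $g$ be continuous, with $0\le g(c)\le c$. The *$g$-cost* of a unimodular perfect matching $M$ is $\mathbb E\,g(c_M)$, where $c_M$ is the cost of its edge at $\rho$.

**Definition 2** A *certificate* for $g$ is a unimodular marking $(M,y)$ consisting of a perfect matching and vertex potentials, such that $\mathbb E|y_\rho|<\infty$ and $y_u+y_v\le g(c_{uv})$ on every edge, with equality on $M$. Edges where equality holds are *tight*.

The next proof bounds dual variables by expansion, in the spirit of [6].

**Lemma 2** *(i) Certificates for $g$ exist and all have the same $g$-cost $A(g)$. Along every typical sequence, $\min_\pi C_g(\pi)\to A(g)$.*

*(ii) Every unimodular perfect matching has $g$-cost at least $A(g)$. If equality holds, all its edges are tight for any certificate coupled with it.*

*Proof* Couple a certificate $(M,y)$ with a unimodular perfect matching $M'$. By (3),
$$\mathbb E\,g(c_{M'})\ge\mathbb E[y_\rho+y_{M'(\rho)}]=2\,\mathbb E\,y_\rho=\mathbb E\,g(c_M).$$
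This shows that certificates have equal costs and, once they exist, proves (ii).

For each matrix of a typical sequence, take an assignment minimizing $C_g$ and optimal dual potentials $y$. Add a constant to the agents' potentials and subtract it from the objects', so that 0 is a median for the agents. Partners have potentials of non-negative sum. Hence each side has at least $n/2$ non-negative potentials.

Let $y_{(m)}$ be the $m$-th largest potential on one side, and apply (T2) to the top $m$ vertices. The neighbors it provides have potential at most $\ell_m-y_{(m)}$. If $2m\ge3n/4$, one of them has non-negative potential, so $y_{(m)}\le\ell_m$. Otherwise, considering their partners gives $y_{(2m)}\ge y_{(m)}-\ell_m$. By iteration, $y_{(m)}^+=O(\ln^2(en/m))$.

The negative part of a potential is at most the positive part of its partner's. Thus $\sum_v y_v^2=O(n)$, and the root potentials are uniformly integrable. By (T2) applied with $g(c)=c$, the same bounds hold for the untruncated problem.

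If $g(c)\to\infty$ as $c\to\infty$, the bound on $\sum_v y_v^2$ also makes the cost of the matched edge at the root tight in law. Every subsequential limit is then a certificate, and $\min C_g=\frac1n\sum_v y_v$ tends to $2\,\mathbb E\,y_\rho=A(g)$. □

**Remark 1** The last step uses $g(c)\to\infty$, so this must be added to the assumptions on $g$ in Lemma 2. Every function to which we apply the lemma is a convex combination of finitely many $g_t$, and satisfies it.

We write $A(t)$ for $A(g_t)$. As a limit of 1-Lipschitz functions of $t$, it is 1-Lipschitz.

### 3.2 Preliminary results

Fix $t\ge0$, and consider the decreasing involution of $[0,1]$
$$\iota(z)=\frac{1-z}{1+tz}.$$
We define numbers $r\le\bar r=\iota(r)$ as follows.

If $t\le3$, let $r=\bar r=1/(1+\sqrt{1+t})$, the fixed point of $\iota$.

If $t>3$, let $r=p/t$ and $\bar r=q/t$, where $\theta>0$ is determined by

$$p=\frac{\theta}{e^\theta-1},\qquad q=p+\theta=pe^\theta,\qquad p+q+pq=t. \tag{4}$$

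To see that $\theta$ exists and is unique, put $x=\theta/2$. Then $pq=x^2/\sinh^2x<1$ and $p+q=2x\coth x$. The derivative of $p+q+pq$ in $x$ is $2(1-pq)\coth x>0$, so this quantity increases from 3 to $\infty$. Since $p$ decreases from 1 to 0, the function $r(t)$ is continuous and strictly decreasing on $[0,\infty)$, with limit 0.

Set
$$a(z)=-\ln z-t\iota(z),\qquad b(z)=-\ln\iota(z)-tz,\qquad\varphi(z)=\frac{1-t^2z\iota(z)}{z(1-z)}.$$
Differentiation, together with $\ln(q/p)=q-p$ when $t>3$, gives

$$a'=-\iota\varphi,\qquad b'=z\varphi,\qquad b(0)=0,\qquad a(r)=b(r). \tag{5}$$

Moreover, $\varphi>0$ on $(0,r)$. Indeed $(z\iota)'=(\iota-z)/(1+tz)>0$ there. At $z=r$, the quantity $t^2z\iota(z)$ equals $(\sqrt{1+t}-1)^2\le1$ if $t\le3$, and $pq<1$ if $t>3$. This is where the value 3 comes from.

Thus $x(z)=\int_z^r\varphi$ maps $(0,r)$ decreasingly onto $(0,\infty)$. Define a random variable $X$ through its tail $F(x)=\mathbb P(X>x)$:
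$$F(x(z))=z,\qquad F(-x(z))=\iota(z)\qquad(0<z<r).$$
It has full support, and it has exponential tails because $x(z)=-\ln z+O(1)$. It has no atom if $t\le3$. If $t>3$, its only atom is at 0, with mass $\bar r-r=\theta/t$.

**Lemma 3** *Let $(c_i)$ be a Poisson process of rate 1 on $[0,\infty)$, marked with independent copies $X_i$ of $X$. The values $g_t(c_i)-X_i$ form a Poisson process with mean number $-\ln F(x)$ of points in $(-\infty,x]$. In particular, their minimum has the law of $X$.*

*Proof* That mean number is $t\,\mathbb P(X\ge-x)+\mathbb E(X+x)^+$. For $x=x(z)$, (5) yields

$$\mathbb E(X-x)^+=\int_0^z s\varphi(s)\,ds=b(z),\qquad\mathbb E(X+x)^+=b(r)+\int_z^r\iota\varphi=a(z). \tag{6}$$

The mean number is therefore $t\iota(z)+a(z)=-\ln z$ at $x(z)$, and $tz+b(z)=-\ln\iota(z)$ at $-x(z)$. Right-continuity covers $x=0$. □

When $t>3$, several of these values can equal 0. The next lemma will let us break such ties consistently.

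**Lemma 4** *Let $t>3$, and let $N$ be Poisson with mean $\theta$, conditioned to be positive. There is a real random variable $Z$ with the same law as $\min_{i\le N}(\xi_i-Z_i)$. Here the $\xi_i$ are exponential with mean 1, the $Z_i$ are copies of $Z$, and all variables are independent.*

*Proof* Put $\kappa=qe^p=pe^q$. The differential system
$$P'=\kappa e^{-Q}-P,\qquad Q'=Q-\kappa e^{-P}$$
preserves $H(P,Q)=\kappa e^{-P}+\kappa e^{-Q}+PQ$. The points $(p,q)$ and $(q,p)$ are equilibria with $H=t$. We construct a monotone trajectory between them.

The function $H(z,\cdot)$ has a unique minimum, at $\ln(\kappa/z)$, with value
$$\mu(z)=\kappa e^{-z}+z+z\ln(\kappa/z).$$
At $p$ and $q$ we have $\mu=t$ and $\mu'=0$. Also, $z\mu''(z)=\kappa ze^{-z}-1$ equals $pq-1<0$ at both points and has at most two zeros. It follows that $\mu<t$ on $(p,q)$. Otherwise $\mu'$ would have five zeros in $[p,q]$, contradicting Rolle's theorem.

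Let $z_0\in(p,q)$ solve $z=\kappa e^{-z}$. Since $H(p,p)>t>\mu(z_0)=H(z_0,z_0)$, some $z_1\in(p,z_0)$ has $H(z_1,z_1)=t$. Start the system at $(z_1,z_1)$ at time 0, so that $P'(0)>0>Q'(0)$.

Neither derivative can vanish in the square $(p,q)^2$, since $H$ would then equal $\mu(P)<t$ or $\mu(Q)<t$. The only boundary points of the square with $H=t$ are the two equilibria, which cannot be reached in finite time. The trajectory therefore stays in the square, is monotone, and tends to these equilibria at $\pm\infty$. So $P$ increases from $p$ to $q$. By uniqueness of solutions, $Q(x)=P(-x)$.

Define $\mathbb P(Z>x)=(\kappa e^{-P(x)}-p)/\theta$. Since $P$ is bounded and $P'(x)+P(x)=\kappa e^{-P(-x)}$,
$$P(x)=\int_0^\infty e^{-s}\kappa e^{-P(s-x)}\,ds=p+\theta\,\mathbb P(\xi_1-Z_1\le x).$$
Hence the minimum exceeds $x$ with probability
$$\frac{e^{-(P(x)-p)}-e^{-\theta}}{1-e^{-\theta}}=\frac{\kappa e^{-P(x)}-p}{\theta}.\qquad\square$$

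*Messages on the tree.* We now attach a message $X_{v\to u}$ to each directed edge of $T$. Call $V_v(w)=g_t(c_{vw})-X_{w\to v}$ the *offer* of $w$ to $v$. We require

$$X_{v\to u}=\min_{w\sim v,\ w\ne u}V_v(w). \tag{7}$$

If $t>3$, the edges also carry independent exponential marks $\xi$, and whenever $X_{v\to u}=0$ there is a second message

$$Z_{v\to u}=\min\{\xi_{vw}-Z_{w\to v}:\ w\ne u,\ V_v(w)=0\}. \tag{8}$$

The construction is that of [2]. Give the rootward edges at some depth independent messages, with $X$ as in Lemma 3 and, when $X=0$, with $Z$ as in Lemma 4. Almost surely, a child makes a zero offer exactly when its message and the truncated cost of its edge are both zero. If $t>3$, the number of such children is Poisson with mean $\theta$, independently of the nonzero offers. So (7) and (8) preserve the law of the messages. Kolmogorov's extension theorem gives all rootward messages, and the recursions determine the others.

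By the Mecke formula for Poisson processes, the configuration seen from an edge at the root consists of two independent copies of the tree with its rootward messages. They are joined by an edge whose cost is distributed according to Lebesgue measure. This description is symmetric, so the marking is unimodular.

By Lemma 3 and (F2), two offers to the same vertex can be equal only if $t>3$ and both are zero. Also, $V_v(w)=0$ implies $g_t(c_{vw})=X_{w\to v}=0$.

Let $m_1(v)\le m_2(v)$ be the two smallest offers to $v$, counted with multiplicity, and put $y_v=\frac12(m_1(v)+m_2(v))$. Let $M(v)$ be the neighbor $w$ making the smallest offer, with ties broken by the smallest $\xi_{vw}-Z_{w\to v}$.

**Lemma 5** *The pair $(M,y)$ is a certificate for $g_t$. An edge $uv$ is tight if and only if $V_v(u)\le m_2(v)$ and $V_u(v)\le m_2(u)$.*

*Proof* We have $M(v)=u$ exactly when one of the following holds:

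- $g_t(c_{uv})<X_{u\to v}+X_{v\to u}$;
- $g_t(c_{uv})=X_{u\to v}=X_{v\to u}=0$ and $\xi_{uv}<Z_{u\to v}+Z_{v\to u}$.

Both conditions are symmetric, so $M$ is a perfect matching.

By (7), $V_v(u)+X_{v\to u}\ge2y_v$, with equality exactly when $V_v(u)\le m_2(v)$. Adding the same inequality at $u$ gives $2g_t(c_{uv})\ge2y_u+2y_v$ and the stated criterion. In particular, the edges of $M$ are tight.

Finally, $m_1(\rho)$ and $m_2(\rho)$ have tails $F$ and $F(1-\ln F)$, so $y_\rho$ is integrable. □

Define, with $h(0)=1$,

$$h(t)=2(1+r-\bar r)-2\Big(1+\frac1t\Big)\ln(1+tr), \tag{9}$$

$$\Phi(t)=2\,\mathrm{Li}_2(r)-2\,\mathrm{Li}_2(-tr)+\ln r\ln\bar r+t\,(r\ln r-\bar r\ln\bar r+\bar r-r-1). \tag{10}$$

**Lemma 6** *The function $h$ is a continuous decreasing bijection from $[0,\infty)$ to $(0,1]$. Moreover, $A'=-h$ and $A(t)+t\,h(t)=\Phi(t)$.*

*Proof* Let $X'$ be an independent copy of $X$. By the description seen from an edge, $c_M$ has a density, equal to $\mathbb P(X+X'>c-t)$ for almost all $c>t$. Therefore

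$$\mathbb P(c_M>t)=\mathbb E(X+X')^+=\int_{\mathbb R}F(x)F(-x)\,dx=2\int_0^r z\iota\varphi\,dz. \tag{11}$$

By (5), $z\iota\varphi=\iota b'=-\iota'-t\iota$, and integration shows that (11) equals $h(t)$. The integrand also equals $(1-t^2z\iota)/(1+tz)$, which is positive on $(0,r)$ and decreases with $t$. Since $r$ decreases continuously to 0, the first claim follows.

Lemma 2 gives $A(s)\le\mathbb E\,g_s(c_M)$ for all $s\ge0$, with equality at $s=t$. The right side has derivative $-h(t)$ at $s=t$. Hence $A'(t)=-h(t)$ at every $t>0$ where $A$ is differentiable. As $A$ is Lipschitz and $h$ is continuous, this holds everywhere.

Next, by (5) and (6),
$$A(t)=\tfrac12\mathbb E\big[((X+X')^+)^2\big]=\int_{\mathbb R}\mathbb E(X-x)^+F(-x)\,dx=\int_0^r(ab'-a'b)=a(r)b(r)-2\int_0^r a'b .$$
Equation (11) also reads $h(t)=-2\int_0^r za'$. Since $b+tz=-\ln\iota$ and $a'=-1/z-t\iota'$, we obtain
$$A(t)+t\,h(t)=a(r)b(r)-2\int_0^r\frac{\ln\iota}{z}\,dz-2t\int_0^r\iota'\ln\iota\,dz .$$
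The two integrals equal $\mathrm{Li}_2(-tr)-\mathrm{Li}_2(r)$ and $\bar r\ln\bar r-\bar r+1$, respectively. Expanding $a(r)b(r)=(\ln r+t\bar r)(\ln\bar r+tr)$ and using $tr\bar r=1-r-\bar r$ gives (10). □

For $t\le3$, these formulas reduce to those in (1). In (9), use $1+tr=\sqrt{1+t}$. For (10), the area under the curve $(-\ln z,-\ln\iota(z))$ is
$$-\int_0^1\frac{\ln\iota}{z}\,dz=\frac{\pi^2}6-\mathrm{Li}_2(-t).$$
The curve is symmetric about the diagonal and crosses it at $z=r$. So this area also equals $\ln^2r+2\,\mathrm{Li}_2(r)-2\,\mathrm{Li}_2(-tr)$. Note in particular that $h(3)=\alpha_c$.

### 3.3 Limit of the optimal Lorenz component

From now on, $t$ is the solution of $h(t)=\alpha$, and tightness refers to the certificate of Lemma 5.

**Lemma 7** *Along a typical sequence, $\min D_k\to\Phi(t)$. If $D_k(\pi_n)\to\Phi(t)$, then the $k$-th largest cost $\tau_n$ in $\pi_n$ tends to $t$, and every subsequential local limit of $\pi_n$ is a perfect matching of tight edges.*

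*Proof* By (2) and Lemmas 2 and 6, $\limsup\min D_k\le\alpha t+A(t)=\Phi(t)$.

Take any assignments with $\limsup D_k(\pi_n)\le\Phi(t)$. Since $D_k(\pi_n)=\tau_nk/n+C_{g_{\tau_n}}(\pi_n)$, the $\tau_n$ are bounded. Along a subsequence with $\tau_n\to\tau$, we have $\liminf D_k(\pi_n)\ge\alpha\tau+A(\tau)$. By Lemma 6, the right side has its unique minimum $\Phi(t)$ at $\tau=t$. Hence $\tau_n\to t$, $D_k(\pi_n)\to\Phi(t)$ and $C_{g_t}(\pi_n)\to A(t)$.

By (F1) and Fatou's lemma, any local limit is a perfect matching of $g_t$-cost at most $A(t)$. Lemma 2(ii) shows that its edges are tight. □

**Theorem 1** *Let the utilities be independent and uniform on $[0,1]$, let $k/n\to\alpha\in(0,1]$, and let $h(t)=\alpha$. Then, in probability,*
$$k-\max_\pi L_k(\pi)\to\Phi(t),$$
*with $h$ and $\Phi$ given by (9) and (10). The same limit is attained by any assignment maximizing $\sum_i\min(U_{i\pi(i)},\,1-t/n)$.*

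*Proof* The limit follows from Lemmas 1 and 7. An assignment maximizing the capped utilities minimizes $C_{g_t}$. By (2), its shortfall is at most $tk/n+\min C_{g_t}$, which tends to $\Phi(t)$. □

Table 1 gives some values. The average utility of the $k$ least satisfied agents is $1-(\Phi/\alpha+o(1))/n$.

**Table 1** Optimal shortfall for some fractions $\alpha$ (rounded)

| $t$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\alpha$ | 1 | 0.614 | 0.352 | 0.152 |
| $\Phi$ | 1.645 | 1.467 | 1.082 | 0.584 |
| $\Phi/\alpha$ | 1.64 | 2.39 | 3.07 | 3.85 |

One linear assignment problem, with a cap fixed in advance, thus replaces the enumeration of $n^2$ caps asymptotically. This extends to fair OWAs with boundedly many distinct weights, when all changes of weight occur at ranks proportional to $n$.

**Corollary 1** *Fix positive $\lambda_1,\dots,\lambda_J$ of sum 1, and let $k_j/n\to\alpha_j\in(0,1]$. For the fair OWA $\sum_j\lambda_jL_{k_j}$, the optimal shortfall $\min_\pi\sum_j\lambda_jD_{k_j}(\pi)$ converges in probability to*
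$$\min_{t_1,\dots,t_J\ge0}\Big\{\sum_j\lambda_j\alpha_jt_j+A\Big(\sum_j\lambda_jg_{t_j}\Big)\Big\}.$$
*For any minimizer $(t_j)$, this limit is attained by minimizing $C_g$ with $g=\sum_j\lambda_jg_{t_j}$.*

*Proof* Apply (2) to each $k_j$ and exchange the minima. Along a typical sequence, the minimizing $t_j$ stay bounded because $\lambda_j\alpha_j>0$. The functions being minimized are uniformly Lipschitz, so the convergence of Lemma 2 is uniform on compact sets. The last claim follows from (2), as in Theorem 1. □

## 4 Number of optimal assignments

By Lemma 7, an optimal assignment has, in the limit, only the freedom left by the tight edges. We examine them first for $t\le3$, that is, $\alpha\ge\alpha_c$, and then for $t>3$.

### 4.1 Essential uniqueness for $t\le3$

In this case there are no ties, so Lemma 5 leaves at most two tight edges at each vertex. The following lemma extends the uniqueness step of [2], which is the case $t=0$.

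**Lemma 8** *If $t\le3$, then almost surely $M$ is the only perfect matching of $T$ consisting of tight edges.*

*Proof* The symmetric difference of two distinct perfect matchings of a tree contains a two-way infinite path. Let $\mathcal E$ be the event that $\rho$ lies on such a path of tight edges. By (F2), it suffices to prove $\mathbb P(\mathcal E)=0$.

At each vertex of the path, the two path edges carry its two best offers. The path thus alternates between edges of $M$ and edges that are second best at both ends. For an edge $uv$ of either kind, (7) gives
$$m_1(u)+m_2(v)=g_t(c_{uv})=m_2(u)+m_1(v).$$
So the gap $m_2-m_1$ has a constant value $d>0$ along the path.

Now work without conditioning on $\mathcal E$. Let $v_0=\rho$, and let $v_{i+1}$ be the child of $v_i$ making the smallest offer. Denote this offer by $Y_i$, and the next smallest offer from a child by $Y_i+G_i$.

Given the best child and its subtree, the other children's offers form the Poisson process of Lemma 3 restricted to $(Y_i,\infty)$. Also, the choice of the best child depends on its subtree only through its message. By induction, the $G_i$ are conditionally independent given $(Y_i)_{i\ge0}$, with
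$$\mathbb P\big(G_i>\delta\mid(Y_j)_{j\ge0}\big)=F(Y_i+\delta)/F(Y_i).$$
For fixed $\delta>0$ and $B$, this ratio is bounded away from 1 when $|Y_i|\le B$. Hence, almost surely,

$$|Y_{2j}|\le B\text{ for infinitely many }j\quad\Longrightarrow\quad\inf_{j\ge1}G_{2j}=0. \tag{12}$$

On $\mathcal E$, the $v_i$ follow the tight path and $Y_{2j}=m_1(v_{2j})$. For $j\ge1$, the second best offer to $v_{2j}$ comes from its parent, so $G_{2j}>d$.

By (3), the law restricted to $\mathcal E$ is preserved when the root moves across its edge in $M$. It is also preserved when the root moves across its other tight edge. Therefore $\mathbb P(\mathcal E,\ |Y_{2j}|\le B)$ does not depend on $j$. If $\mathbb P(\mathcal E)>0$, this probability is positive for some $B$. By the reverse Fatou lemma, $\mathcal E$ and the premise of (12) then hold together with positive probability. This contradicts $G_{2j}>d$. □

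### 4.2 Exponentially many optima for $t>3$

Call $v$ a *core vertex* if $m_1(v)=m_2(v)=0$. Call $uv$ a *core edge* if $g_t(c_{uv})=X_{u\to v}=X_{v\to u}=0$. Let $\mathcal K$ be the set of core vertices. We need three properties.

- **(C1)** Both ends of a core edge lie in $\mathcal K$, and the tight edges at a core vertex are exactly its core edges. Indeed, by (7) and Lemma 5, both are the edges bringing it a zero offer.
- **(C2)** We have $\mathbb P(\rho\in\mathcal K)>0$. Given $\rho\in\mathcal K$, the number of core edges at $\rho$ is Poisson with mean $\theta$, conditioned to be at least 2. Its expectation $\bar d$ therefore exceeds 2. This follows from Lemma 3.
- **(C3)** Given $T$ and all the messages $X$, each core edge at $\rho$ belongs to $M$ with positive probability. Indeed, the marks $\xi_{\rho w}$ are independent and unbounded. They are also independent of $T$, of the messages $X$, and of the $Z_{w\to\rho}$.

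These properties describe flexibility in the limit. By themselves they do not give even a second exact optimum of a finite instance. We obtain exact optima by showing that, if there were few of them, the core would split into small sets that are too dense.

**Lemma 9** *Let $t>3$, and let $N_n$ be the number of assignments maximizing $L_k$. There is no typical sequence along which $\ln N_n=o(n)$.*

*Proof* Suppose there is one. Fix an integer $R>t$ and a rational $\varepsilon>0$ with $2(1+\varepsilon)<\bar d$. Take $\eta$ from (T3).

*Step 1: isolating an optimum.* We use the halving argument familiar from witness sets [11]. Start with all optimal assignments. While several remain, choose an agent on which they disagree, and keep those giving this agent its least frequent object among the ones that occur. Each step at least halves the family. We end with an optimum $\pi_n$ and a set $S_n$ of at most $\log_2N_n=o(n)$ agents, such that no other optimum agrees with $\pi_n$ on $S_n$.

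*Step 2: ordering the vertices.* Let $\tau_n$ be the $k$-th largest cost in $\pi_n$. Direct each edge of cost less than $\tau_n$ from object to agent if it belongs to $\pi_n$, and from agent to object otherwise. Exchanging along a directed cycle preserves the $k$ largest costs, and so gives another optimum. Every directed cycle therefore meets $S_n$.

Order the vertices so that all arcs avoiding $S_n$ go forward. Cut this order into $K=\lceil3/\eta\rceil$ consecutive blocks of nearly equal size. For large $n$, each has at most $\eta n$ vertices. Let $\beta(v)\in\{1,\dots,K\}$ be the index of the block containing $v$.

Consider the edges of cost at most $R$ with both ends in the same block. By (T3), any $m$ of them touch at least $m/(1+\varepsilon)$ vertices. By the fractional form of Hall's theorem, each such edge $uv$ can split a unit load between its ends, so that
$$\omega(u,v)+\omega(v,u)=1,\qquad\sum_v\omega(u,v)\le1+\varepsilon,\qquad\omega\ge0.$$
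Set $\omega=0$ on all other edges.

*Step 3: passing to the limit.* Take a subsequential local limit of the marks $\pi_n,S_n,\beta,\omega$, and couple it with the messages by (F3). The limit of $S_n$ is empty. By Lemma 7, $\tau_n\to t$ and the limit $M'$ of $\pi_n$ consists of tight edges. By (C1), both $M$ and $M'$ match core vertices along core edges.

Put $\sigma(v)=\beta(v)$ for objects and $\sigma(v)=-\beta(v)$ for agents, and let $\Delta(u,v)=\sigma(u)+\sigma(v)$. Core edges almost surely have cost less than $t$, so the ordering of Step 2 gives

$$\Delta\le0\text{ on core edges in }M',\qquad\Delta\ge0\text{ on the other core edges}. \tag{13}$$

On $\{\rho\in\mathcal K\}$ we thus have $\Delta(\rho,M(\rho))\ge\Delta(\rho,M'(\rho))$. By (3), both sides have the same integral over this event, namely $2\,\mathbb E[\sigma(\rho);\rho\in\mathcal K]$. They are therefore almost surely equal there. By (13), both vanish whenever $M(\rho)\ne M'(\rho)$.

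Because of the coupling, (C3) remains true when we also condition on the limit marks, and these marks determine $\Delta$ and $M'$. Every core vertex has a core edge outside $M'$, and each such edge belongs to $M$ with positive conditional probability. It follows that $\Delta=0$ on all core edges. In other words, both ends of every core edge have the same label $\beta$.

*Step 4: counting core edges.* We now have $\omega(u,v)+\omega(v,u)=1$ on every core edge. Summing over the core edges at $\rho$ and using (3),
$$\bar d\;\mathbb P(\rho\in\mathcal K)=2\,\mathbb E\sum_{v:\ \rho v\text{ core}}\omega(\rho,v)\le2(1+\varepsilon)\,\mathbb P(\rho\in\mathcal K).$$
This contradicts (C2) and the choice of $\varepsilon$. □

### 4.3 The uniqueness threshold

**Theorem 2** *Let the utilities be independent and uniform on $[0,1]$, let $k/n\to\alpha\in(0,1]$, and let $\alpha_c=2-\frac83\ln2$.*

*(i) Suppose $\alpha\ge\alpha_c$. Fix $\varepsilon>0$ and a non-negative sequence $\delta_n\to0$. W.h.p., any two assignments with $L_k\ge\max L_k-\delta_n$ differ on at most $\varepsilon n$ agents, and at most $e^{\varepsilon n}$ assignments maximize $L_k$.*

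*(ii) Suppose $\alpha<\alpha_c$. There is $\gamma>0$ such that, w.h.p., at least $e^{\gamma n}$ assignments maximize $L_k$, and each of them differs from some other maximizer on at least $\gamma n$ agents.*

*Proof* We first relate distances to counts. By (T4), all optima have the same $k$ most expensive edges. Fix an integer $R>t$. By Lemmas 1 and 7, w.h.p. their other edges lie among the at most $2Rn$ edges of cost at most $R$. An optimum is specified by the edges it uses outside a given optimum. So, for fixed $0<\delta<1$, the number of optima differing from a given one on at most $\delta n$ agents is at most

$$(2eR/\delta)^{\delta n}. \tag{14}$$

The exponent $\delta\ln(2eR/\delta)$ tends to 0 with $\delta$.

(i) Here $t\le3$. If the claim on distances fails, Lemma 1 gives a typical sequence with pairs of assignments whose shortfalls tend to $\Phi(t)$ and which differ on more than $\varepsilon n$ agents. By Lemma 7, a joint local limit consists of two perfect matchings of tight edges. They differ at the root with probability at least $\varepsilon$, contradicting Lemma 8. The bound on the number of optima then follows from (14).

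(ii) Here $t>3$. If no $\gamma$ satisfies the counting claim, the events $B_{j,n}=\{N_n<e^{n/j}\}$ meet the hypothesis of Lemma 1. The resulting typical sequence contradicts Lemma 9. Hence $N_n\ge e^{\gamma n}$ w.h.p. for some $\gamma>0$. Choose $\delta$ so that (14) is less than $e^{\gamma n}$, and replace $\gamma$ by $\min(\gamma,\delta)$. □

## 5 Conclusion

For independent uniform utilities and $k$ proportional to $n$, we have determined the limiting optimal shortfall of the Lorenz component $L_k$. A single linear assignment problem attains it asymptotically. We have also located the point where the drowning effect ends: maximizing $L_k$ determines the assignment up to $o(n)$ agents exactly when $\lim k/n\ge2-\frac83\ln2$.

Several questions remain. Our proof does not give the exponential growth rate of the number of optima below the threshold, and it does not cover $k=o(n)$. It would also be interesting to study fair OWAs that weight the $k$ least satisfied agents unequally and ignore the others. Corollary 1 gives a limiting value for step weights of this kind, but we do not know how a uniqueness threshold would depend on their shape.
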